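\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\GraphSAT}{\textsc{GraphSAT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cDP}{\chi_{\mathrm{DP}}}
\newcommand{\cSC}{\chi_{\mathrm{sc}}}

\title[GraphSAT over large alphabets]{\textsc{GraphSAT} over large alphabets --
total satisfiability and correspondence coloring of sparse random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A graph is totally satisfiable if every formula with one clause on each edge
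is satisfiable. Karve and Hirani studied this notion for boolean variables and
asked which structures obstruct it. Here the variables take $q$ values, and a
clause forbids one pair of values. By a counting argument, every graph of
average degree at least $2q^2\ln q$ supports an unsatisfiable formula. We prove
that for large $q$ this is asymptotically the only obstruction in a sparse
random graph. If $q$ is large in terms of $\eps$ and
$d\le(2-\eps)q^2\ln q$ is fixed, then the random $d$-regular graph and the
uniform random graph of average degree $d$ are totally satisfiable with
probability tending to one. The same holds with $\ell\le q$ clauses on each
edge and the degree bound divided by $\ell$, provided that the clauses on an
edge form a matching. It follows that for fixed large $d$ these graphs have,
with high probability, correspondence chromatic number
$(\frac12+o_d(1))\,d/\ln d$ and single-conflict chromatic number
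$(1+o_d(1))\sqrt{d/\ln d}$. The lower bounds of Bernshteyn and of
Dvo\v{r}\'ak, Esperet, Kang and Ozeki are therefore asymptotically sharp.
\end{abstract}

\maketitle

\section{Introduction}

We study \GraphSAT, the problem of Karve and Hirani \cite{KH21}, for variables
that take many values. The problem asks whether all the formulae that live on a
given graph are satisfiable. In our setting each vertex is a variable with $q$
values, and a clause on an edge forbids one pair of values at its ends. A graph
is \emph{totally $(q,\ell)$-satisfiable} if a satisfying assignment exists
whenever each edge carries at most $\ell$ clauses and the pairs forbidden on
each edge form a matching.

For $\ell=1$ and $q=2^r$ this is precisely boolean \GraphSAT{} for the
$2r$-uniform hypergraph obtained by replacing each vertex with $r$ vertices.
The two extreme values of $\ell$ are also familiar in graph coloring. The least
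$q$ for which $G$ is totally $(q,1)$-satisfiable is its single-conflict
chromatic number $\cSC(G)$ \cite{DEKO}. The least $q$ for which $G$ is totally
$(q,q)$-satisfiable is its correspondence, or DP, chromatic number $\cDP(G)$
\cite{DP}.

For $q=2$ and $\ell=1$, total satisfiability of a simple graph is decided by
four forbidden topological minors \cite{KH20}. For larger hyperedges, the search
in \cite{KH21} found hundreds of obstructions and no general description. One
obstruction is always present. If the average degree $d$ satisfies
$\ell d\ge2q^2\ln q$, then a random formula has fewer than one solution on
average (Proposition~\ref{prop-count}). Our main result is that for large $q$,
on almost all sparse graphs, no choice of clauses does asymptotically better.

\begin{theorem*}[Theorem~\ref{thm-random} and Corollary~\ref{cor-chromatic}]
Let $G$ be the random $d$-regular graph on $n$ vertices, or the uniform random
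graph with $n$ vertices and $dn/2$ edges. Fix $0<\eps<1$ and $d\ge3$, and let
$n\to\infty$.
\begin{enumerate}
\item If $q\ge q_0(\eps)$ and $1\le\ell\le q$ are fixed and
$\ell d\le(2-\eps)q^2\ln q$, then with high probability $G$ is totally
$(q,\ell)$-satisfiable.
\item If $d\ge d_0(\eps)$, then with high probability
\[
\cDP(G)=(1\pm\eps)\frac{d}{2\ln d},\qquad
\cSC(G)=(1\pm\eps)\sqrt{\frac{d}{\ln d}}.
\]
\end{enumerate}
\end{theorem*}

The lower bounds in (2) hold for every graph of average degree $d$. They are due
to Bernshteyn \cite{Be16} and to Dvo\v{r}\'ak, Esperet, Kang and Ozeki
\cite{DEKO}. To our knowledge, the best previous upper bounds come from theorems
on graphs of maximum degree $d$ without short cycles. These are
$(1+o(1))d/\ln d$ for $\cDP$, by Bernshteyn \cite{Be19} following Molloy
\cite{Mo}, and $(2\sqrt2+o(1))\sqrt{d/\ln d}$ for $\cSC$, by Aliaj and Molloy
\cite{AM}. The value $d/\ln d$ is also where the ordinary colorings of a random
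graph shatter and known algorithms stop \cite{AC}. Our theorem passes this
barrier and reaches the ordinary chromatic number \cite{AN,FL}.

For dense random graphs the order of magnitude of $\cDP$ was determined in
\cite{dense}. See \cite{WZ} for list colorings of random graphs, and \cite{CE}
for randomly chosen conflicts. In the boolean case, Castellana and Zdeborov\'a
\cite{CZ} used the non-rigorous cavity method to predict that an adversary gains
little beyond balancing the signs.

The difficulty is that the clauses are chosen after the graph. There are
exponentially many choices, so a union bound needs failure probabilities below
$e^{-Cn}$ for a large $C$. But at this price one can plant structure in the
graph, which spoils the usual moment calculations. We collect all planted
structure in one bounded partition of the vertices, and count only assignments
that are balanced on its classes. Adding the edges one at a time then gives
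assignments that violate very few clauses. A local rewriting rule removes the
remaining violations.

Several ingredients are borrowed. The weighting follows Achlioptas and Peres
\cite{AP}, and Lemma~\ref{lem-two} is a crude relative of the second moment
inequality in \cite{AN}. The functional in Lemma~\ref{lem-regular} is the one
behind the entropy inequalities of Bowen \cite{Bow} and of Backhausz and Szegedy
\cite{BS}. Studying one state through many samples, as in
Lemma~\ref{lem-bethe}, is an idea from spin glass theory \cite{Su}. We also use
the pinning argument of \cite{Mon,RT}, a lemma of Bilu and Linial \cite{BL}, and
the closure of small vertex sets from \cite{SS}.

Section~\ref{sec-def} contains the definitions. In Section~\ref{sec-weights} we
put weights on a formula, and in Section~\ref{sec-regular} we construct the
partition. Section~\ref{sec-approx} produces nearly satisfying assignments. In
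Section~\ref{sec-rewrite} we give the rewriting rule and prove the
superexponential bound (Theorem~\ref{thm-exact}). Section~\ref{sec-random}
applies it to random graphs, and Section~\ref{sec-conclusion} lists open
questions. The constants are summarized in Appendix~\ref{sec-summary}.

\section{Definitions and notation}\label{sec-def}

\subsection{Formulae on graphs}

Graphs are simple and have vertex set $V=[n]$. An \emph{assignment} is a vector
$x\in[q]^V$, and a \emph{literal} is a pair $(v,a)\in V\times[q]$. A
\emph{clause} on an edge $uv$ is a pair of literals $(u,a),(v,b)$. It is
\emph{violated} if $x_u=a$ and $x_v=b$, and then we also call the edge violated.

A \emph{formula} on $G$ places a possibly empty set of clauses on each edge, so
that \emph{no two clauses on the same edge share a literal}. It is
\emph{satisfiable} if some assignment violates no clause. We write $\deg(v,a)$
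for the number of clauses containing $(v,a)$. The \emph{load} of $v$ is
$\sum_a\deg(v,a)$.

Throughout, $0<\eps<1$ is fixed and $q$ is large in terms of $\eps$. A vertex is
\emph{overloaded} if its load exceeds $(2-\eps)q^2\ln q$. Constants in
$O(\cdot)$ depend only on $\eps$. The notation $o(\cdot)$ refers to $n\to\infty$
with all other parameters fixed, and is uniform over graphs, formulae and
measures.

\subsection{Sparse graphs and random edges}

A graph is \emph{sparse} if it has at most $q^3n$ edges and, for both
$\theta=1$ and $\theta=q^{-2}$,
\begin{equation}\label{eq-sparse}
\text{every set of } s\le q^{-7/\theta}n \text{ vertices spans at most }
(1+\theta)s \text{ edges.}
\end{equation}
We put $\gamma=q^{-7}$. We use the following consequence of the max-flow min-cut
theorem. If every $S'\subseteq S$ spans at most $t|S'|$ edges, then each edge
inside $S$ can split a unit weight between its ends so that no vertex receives
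more than $t$. For integer $t$ the splitting can be taken integral.

Probabilities concerning graphs refer, until Section~\ref{sec-random}, to a
sequence of \emph{random edges} $e_t=(u_t,v_t)$, $1\le t\le m$. Here
$m\le q^3n$, and the $2m$ ends are independent and uniform in $V$. An event is
\emph{negligible} if, for every fixed $C$, its probability is at most $e^{-Cn}$
for all large $n$.

\subsection{Entropy}

We write $H$ for entropy and $D(\cdot\|\cdot)$ for relative entropy, with natural
logarithms, and $\|\cdot\|$ for the Euclidean or operator norm. Recall that
\[
\tfrac12\|p-w\|_1^2\;\le\; D(p\|w)=\sum_aw(a)\,\varphi\Big(\frac{p(a)}{w(a)}\Big)
\;\le\;\sum_a\frac{(p(a)-w(a))^2}{w(a)},
\]
where $\varphi(r)=r\ln r-r+1$. The first inequality is Pinsker's. By Taylor's
formula,
\begin{equation}\label{eq-phi}
\frac{\varphi(r)}{(r-1)^2}=\int_0^1\frac{1-s}{1+s(r-1)}\,ds
\quad\text{is decreasing in } r.
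\end{equation}
We also use the Gibbs inequality $\E_pg-D(p\|w)\le\ln\E_we^g$. For a random
element $z$ of a finite set it gives $H(z)+\E g(z)\le\ln\sum_ze^{g(z)}$.

\section{Weighted formulae}\label{sec-weights}

\subsection{Weights on vertices and edges}

A formula may use some literals much more often than others. We compensate by
giving these literals less weight. Put $K=512/\eps^2$.

\begin{lemma}\label{lem-w}
Consider a formula with no overloaded vertex, and lists $L_v\subseteq[q]$ of size
at least $(1-\eps/16)q$. There are probability vectors $w_v$, supported in $L_v$
and taken from a finite set $\mathcal W=\mathcal W(\eps,q)$, such that whenever
$w_v(a)>0$,
\begin{equation}\label{eq-w}
\frac1{Kq}\le w_v(a)\le\frac Kq,\qquad
\deg(v,a)\,w_v(a)\le(2-\eps/2)\ln q.
\end{equation}
\end{lemma}

\begin{proof}
Let $\eps_1=\eps/16$, $\bar d=(2-\eps)q\ln q$ and
$f(a)=1/(\deg(v,a)+\eps_1\bar d)$. By Cauchy--Schwarz,
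\[
\sum_{a\in L_v}f(a)\ge\frac{|L_v|^2}{(1+\eps_1)q\bar d}
\ge(1-3\eps_1)\frac q{\bar d}.
\]
Discard the values with $\deg(v,a)>\bar d/\eps_1$. They contribute at most
$\eps_1q/\bar d$, so the remaining sum lies between $(1-\eps/4)q/\bar d$ and
$q/(\eps_1\bar d)$. Let $w_v$ be proportional to $f$ on the remaining values.
Then \eqref{eq-w} follows, using $(2-\eps)/(1-\eps/4)\le2-\eps/2$. The vector
$w_v$ is determined by $L_v$ and the degrees at $v$, for which there are finitely
many possibilities.
\end{proof}

We delete the literals of weight zero and the clauses containing them. A
\emph{weighted formula} is a formula together with vectors $w_v\in\mathcal W$
satisfying \eqref{eq-w}, in which only literals of positive weight are used, both
by clauses and by assignments. In a weighted formula we ignore edges without
clauses. Every literal then has degree at most $\Lambda=2Kq\ln q$, and every
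vertex lies on at most $q\Lambda\le q^3$ edges.

Fix $0<\delta<1/q$. For an edge $e=uv$, let $(a_j,b_j)$ be its forbidden pairs.
The $a_j$ are distinct, and so are the $b_j$. Put
\[
\alpha_j=w_u(a_j),\quad\beta_j=w_v(b_j),\quad
s=\sum_j\frac{\alpha_j\beta_j}{1-\alpha_j-\beta_j},\quad
c_j=\frac{1-\delta}{(1+s)(1-\alpha_j-\beta_j)}.
\]
Then $s=O(1/q)$ and $c_j=1+O(1/q)$. Define
\begin{equation}\label{eq-psi}
\psi_e(a,b)=1-\sum_jc_j\big(\one[a=a_j]-\alpha_j\big)\big(\one[b=b_j]-\beta_j\big).
\end{equation}
At a forbidden pair $(a_i,b_i)$ the sum equals
$c_i(1-\alpha_i-\beta_i)+\sum_jc_j\alpha_j\beta_j=1-\delta$. At any other pair it
is $O(1/q)$. Thus $\delta\le\psi_e\le2$, and $\psi_e=\delta$ on forbidden pairs.
We extend $\psi_e$ bilinearly to probability vectors. By \eqref{eq-psi},
$\psi_e(w_u,b)=\psi_e(a,w_v)=1$.

\subsection{Two copies of an assignment}

The constant $2$ in the main theorem comes from the next lemma.

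\begin{lemma}\label{lem-two}
For each $v$, let $\nu_v$ be a law of a pair $(x_v,x'_v)$ with both marginals
equal to $w_v$. For every set $E'$ of edges,
\[
\sum_{e=uv\in E'}\ln\E_{\nu_u\otimes\nu_v}
\big[\psi_e(x_u,x_v)\psi_e(x'_u,x'_v)\big]
\le(1-\eps/5)\sum_vD(\nu_v\|w_v\otimes w_v).
\]
\end{lemma}

\begin{proof}
Let $\omega_v=\nu_v-w_v\otimes w_v$. By \eqref{eq-psi}, the expectation for $e$
equals
\[
1+\sum_{i,j}c_ic_j\,\omega_u(a_i,a_j)\,\omega_v(b_i,b_j).
\]
Use $\ln(1+t)\le t$ and $2st\le s^2+t^2$. A pair $(a,a')$ at $v$ appears at most
once for each edge, and for at most $\deg(v,a)$ edges. By \eqref{eq-w}, the left
side of the lemma is at most
\[
(1+O(1/q))(1-\eps/4)\ln q\;\sum_v\sum_{a,a'}\frac{\omega_v(a,a')^2}{w_v(a)}.
\]
The ratio $r=\nu_v(a,a')/(w_v(a)w_v(a'))$ is at most $r_0=1/w_v(a')$. So
\eqref{eq-phi} gives $\varphi(r)\ge(r-1)^2(\ln r_0-1)/r_0$, and hence
\[
D(\nu_v\|w_v\otimes w_v)\ge\big(\ln(q/K)-1\big)
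\sum_{a,a'}\frac{\omega_v(a,a')^2}{w_v(a)}.
\]
The result follows since $q$ is large.
\end{proof}

\subsection{Small parts of a graph}

Let $p_v$ be probability vectors on the supports of the $w_v$. We write
$\xi_v=p_v-w_v$ and $D_v=D(p_v\|w_v)$. For an edge $e=uv$, oriented so that $u$
is its head, define
\[
J_e=\sum_ap_u(a)\ln\psi_e(a,p_v).
\]
For either orientation, Jensen's inequality gives
\begin{equation}\label{eq-J}
J_e\le\psi_e(p_u,p_v)-1=-\sum_jc_j\,\xi_u(a_j)\,\xi_v(b_j)
\le2\|\xi_u\|\,\|\xi_v\|.
\end{equation}

\begin{lemma}\label{lem-small}
Suppose that the graph is sparse and $|S|\le q^{-7q^2}n$. Every set $E'$ of edges
inside $S$ has an orientation with
$\sum_{e\in E'}J_e\le\sum_{v\in S}\big(D_v-\frac15\|\xi_v\|^2\big)$.
\end{lemma}

\begin{proof}
Let $e=uv$ have head $u$. Then $p'(a)=w_u(a)\psi_e(a,p_v)$ is a probability
vector, and
\[
J_e=D_u-D(p_u\|p')\le D_u-\tfrac12\|p_u-p'\|^2
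\le D_u-\tfrac14\|\xi_u\|^2+\tfrac12\|p'-w_u\|^2.
\]
We have $p'(a)-w_u(a)=-w_u(a)\sum_jc_j(\one[a=a_j]-\alpha_j)\xi_v(b_j)$. Since
$w_u(a)\le K/q$ and $\|w_u\|^2\le K/q$, it follows that
\[
\|p'-w_u\|^2\le(4K/q)^2\sum_j\xi_v(b_j)^2.
\]
Summed over all edges at $v$, this is at most $(4K/q)^2\Lambda\|\xi_v\|^2$.

By \eqref{eq-sparse} there is a random orientation in which each vertex is the
head of at most $1+q^{-2}$ edges in expectation. Also
$0\le D_u-\frac14\|\xi_u\|^2\le Kq\|\xi_u\|^2$. Therefore
\[
\E\sum_{e\in E'}J_e\le\sum_{v\in S}
\Big(D_v-\tfrac14\|\xi_v\|^2+O\big(q^{-1}\ln q\big)\|\xi_v\|^2\Big).\qedhere
\]
\end{proof}

\section{Regular partitions of graphs}\label{sec-regular}

\subsection{Blocks and stages}

Put $\sigma=q^{-7q^2}\,4^{-q^4}(Kq)^{-2}$. We divide the edges of a weighted
formula into at most $T=T(\eps,q)$ \emph{blocks} with two properties.
\begin{enumerate}
\item Each block is a matching with at most $\eps\sigma^2n/40$ edges.
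\item All edges $(u_t,v_t)$ in a block have the same forbidden pairs, the same
$w_{u_t}$ and the same $w_{v_t}$.
\end{enumerate}
To do this, take a proper edge coloring with $2q^3$ colors and subdivide its
color classes. A \emph{stage} is a union of blocks together with a subset of one
further block.

\subsection{Existence of regular partitions}

Let $y$ be a partition of $V$ such that $w_v$ is constant on each class. For a
labeling $z:V\to[N]$, let $\pi_v$ be the empirical distribution of $z$ on the
class of $v$. Given an edge $e=uv$ and a function $f$ on $[N]^2$, let
$\langle f\rangle_e$ be the mean of $f$ under $\pi_u\otimes\pi_v$.

We call $y$ \emph{$N$-regular} if
\begin{equation}\label{eq-reg}
H(z)+\E\sum_{e=uv}\Big(g_e(z_u,z_v)-\ln\big\langle\exp g_e\big\rangle_e\Big)
\le\E\sum_vH(\pi_v)+\frac nN
\end{equation}
for every random labeling $z:V\to[N]$ and all functions
$g_e:[N]^2\to\mathbb R$ that depend only on the block of $e$. Here $H(z)$ is the
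entropy of the whole random labeling. Informally, the first moment bounds for a
random graph remain true once the classes of $y$ are given.

\begin{lemma}\label{lem-regular}
For all $N$ and $C$ there is $N'$ with the following property. For large $n$,
outside an event of probability $e^{-Cn}$, every weighted formula on the random
edges, with any division into blocks, has an $N$-regular partition with at most
$N'$ classes.
\end{lemma}

\begin{proof}
Fix a division of some of the indices $1,\dots,m$ into blocks. For a labeling $y$
with values in a fixed finite set, let $P_y$ be its empirical distribution on $V$.
Let $P_y^B$ be the empirical distribution of $(y_{u_t},y_{v_t})$ on a block $B$.
Define
\[
\Phi(y)=\sum_B|B|\,D(P_y^B\|P_y\otimes P_y)-nH(P_y).
\]
For fixed $y$, the distribution $P_y^B$ takes polynomially many values $P$. Each
has probability at most $\exp(-|B|D(P\|P_y\otimes P_y))$, and different blocks are
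independent. Moreover, at most $e^{nH(P)}$ labelings have $P_y=P$. Hence
$\E\sum_ye^{\Phi(y)}\le e^{o(n)}$.

There are at most $(T+1)^m$ divisions. Put $C_1=q^3\ln(T+1)+C+1$, choose an
integer $k>N(C_1+\ln|\mathcal W|)$, and use labels in $\mathcal W\times[N]^k$. By
Markov's inequality, outside an event of probability $e^{-Cn}$ we have
$\sum_ye^{\Phi(y)}\le e^{C_1n}$ for every division.

Now take a weighted formula and the labeling $y_0=(w_v)_v$. It has
$\Phi(y_0)\ge-n\ln|\mathcal W|$. We claim that some labeling
$y=(y_0,z_1,\dots,z_j)$, with $j<k$ and $z_i\in[N]^V$, satisfies
\begin{equation}\label{eq-rel}
\sum_{z\in[N]^V}e^{\Phi(y,z)-\Phi(y)}\le e^{n/N}.
\end{equation}
Otherwise, summing over $z_k,\dots,z_1$ in turn would give
$\sum_ye^{\Phi(y)}\ge e^{\Phi(y_0)+kn/N}>e^{C_1n}$.

Consider the partition defined by this $y$. Group the edges by their block and by
the classes of their two ends. By the chain rule,
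\[
\Phi(y,z)-\Phi(y)=\sum_{\text{groups }\Gamma}|\Gamma|\,
D(P_z^\Gamma\|\pi_u\otimes\pi_v)-\sum_vH(\pi_v),
\]
where $uv$ is any edge of $\Gamma$. By the Gibbs inequality, the first sum is at
least the sum over $e$ in \eqref{eq-reg}. The same inequality and \eqref{eq-rel}
give $H(z)+\E[\Phi(y,z)-\Phi(y)]\le n/N$. This proves \eqref{eq-reg}, with
$N'=|\mathcal W|N^k$.
\end{proof}

From here through Proposition~\ref{prop-stable} we consider a weighted formula on
a sparse graph, divided into blocks, with an $N$-regular partition whose number
of classes is bounded as $n\to\infty$. We assume $N\ge4^q$.

\subsection{The clause matrix}

Given a stage, let $M$ be the symmetric matrix, indexed by literals, that has the
entry $c_j$ for each clause of the stage and zero elsewhere. Let $\Pi$ be the
orthogonal projection that replaces $f(v,a)$ by the mean of $f(\cdot,a)$ over the
class of $v$. We need the following result.

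\begin{lemma}[Bilu and Linial {\cite[Lemma 3.3]{BL}}]\label{lem-BL}
Let $A_0$ be a real symmetric matrix whose rows have $\ell^1$-norm at most $L$,
and let $0<\alpha\le L$. If $|\one_P^TA_0\one_Q|\le\alpha\sqrt{|P||Q|}$ for all
sets of indices $P$ and $Q$, then $\|A_0\|=O(\alpha(1+\ln(L/\alpha)))$.
\end{lemma}

\begin{lemma}\label{lem-spectral}
For every stage and large $n$, we have $\|M-\Pi M\Pi\|=O(q^{0.99}\ln q)$.
\end{lemma}

\begin{proof}
Let $A$ be the $0/1$ matrix of the clauses in the complete blocks of the stage.
The incomplete block is a matching and $c_j=1+O(1/q)$, so $\|M-A\|=O(\ln q)$.
Both $A$ and $\Pi A\Pi$ are nonnegative, with row sums at most $\Lambda$. Let $P$
and $Q$ be sets of literals with $|P|\le|Q|$, and put
\[
a=\one_P^TA\one_Q,\qquad\bar a=\one_P^T\Pi A\Pi\one_Q.
\]
Both numbers lie in $[0,\Lambda|P|]$. By Lemma~\ref{lem-BL} it suffices to show
that $|a-\bar a|\le q^{0.99}\sqrt{|P||Q|}$. This is clear if
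$|P|\le q^{-0.03}|Q|$. In the remaining cases it suffices to prove
$|a-\bar a|=O(q^{0.9}\ln q)|Q|$.

\emph{Case 1: $|Q|\le\gamma n/(2q)$.} The edges inside a set of at most $\gamma n$
vertices can be oriented with out-degrees at most $2$. So the restriction of $A$
to the literals of these vertices is $A_1+A_1^T$, where $A_1$ has row sums at most
$2$ and column sums at most $\Lambda$. This restriction has norm at most
$2\sqrt{2\Lambda}$, and thus $a\le2\sqrt{2\Lambda}\,|Q|$.

The entries of $\Pi\one_P$ and $\Pi\one_Q$ that exceed $1/q$ lie on at most
$2q|Q|\le\gamma n$ vertices. The other entries of each vector have Euclidean norm
at most $\sqrt{|Q|/q}$. Hence
$\bar a\le(2\sqrt{2\Lambda}+2\Lambda/\sqrt q)|Q|$, which is enough.

\emph{Case 2: $|Q|>\gamma n/(2q)$.} Let $\rho=q^{-0.8}$. Form $P'\subseteq P$ and,
independently, $Q'\subseteq Q$ by keeping each element independently with
probability $\rho$. Let $z_v$ record which literals of $v$ lie in $P'$ and which
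lie in $Q'$. With $h$ the binary entropy function, subadditivity and concavity
give
\[
\E\sum_vH(\pi_v)\le2qn\,h\Big(\frac{\rho|Q|}{qn}\Big)=O(\rho|Q|\ln q).
\]
Also $n/N\le\rho|Q|$.

For $e$ in a complete block, let $\chi_e(z_u,z_v)$ be the indicator that some
clause of $e$ has one literal in $P'$ and the other in $Q'$. On other blocks put
$\chi_e=0$. Apply \eqref{eq-reg} to $g_e=\pm\lambda\chi_e$ with
$\lambda=q^{-0.1}$. Since $H(z)\ge0$ and
$\ln\langle\exp(\pm\lambda\chi_e)\rangle_e\le(\pm\lambda+\lambda^2)\langle\chi_e\rangle_e$,
we obtain
\begin{equation}\label{eq-chi}
\Big|\E\sum_e\chi_e-\E\sum_e\langle\chi_e\rangle_e\Big|
\le\lambda\,\E\sum_e\langle\chi_e\rangle_e+O(\rho|Q|\ln q)/\lambda.
\end{equation}
Suppose that the clauses of $e$, placed on two distinct vertices, give $k\le2q$
pairs in $P\times Q$. These pairs survive independently, each with probability
$\rho^2$. So the probability that one survives lies between $(1-q\rho^2)\rho^2k$
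and $\rho^2k$. Pairs of equal vertices contribute $o(n)$ to
$\sum_e\langle\chi_e\rangle_e$ and to $\bar a$, because the number of classes is
bounded. Therefore
\[
\E\sum_e\chi_e=(1+O(q\rho^2))\rho^2a,\qquad
\E\sum_e\langle\chi_e\rangle_e=(1+O(q\rho^2))\rho^2\bar a+o(n).
\]
Substituting in \eqref{eq-chi} gives
\[
|a-\bar a|=O\Big(\Lambda(q\rho^2+\lambda)+\frac{\ln q}{\lambda\rho}\Big)|Q|
=O(q^{0.9}\ln q)|Q|.\qedhere
\]
\end{proof}

\section{Approximate satisfiability}\label{sec-approx}

\subsection{Pure measures}

An assignment is \emph{balanced} if, for every class $Y$ and value $a$, the number
of $v\in Y$ with $x_v=a$ is within $n^{2/3}$ of $\sum_{v\in Y}w_v(a)$.

Let $\mu$ be a probability measure on assignments, with marginals $p_v$ and pair
marginals $\mu_{uv}$. We use $\xi_v$, $D_v$ and $J_e$ for these marginals. We call
$\mu$ \emph{pure} if
\[
n^{-2}\sum_{u,v}\|\mu_{uv}-p_u\otimes p_v\|_1\le n^{-1/10}.
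\]
Given a stage $E'$, the \emph{free energy} and the \emph{bias} of $\mu$ are
\[
F(\mu)=H(\mu)+\E_\mu\Big[\sum_v\ln w_v(x_v)+\sum_{e=uv\in E'}\ln\psi_e(x_u,x_v)\Big],
\qquad X(\mu)=\sum_v\|\xi_v\|^2.
\]
We always have $F(\mu)\le m$ and $X(\mu)\le2n$.

\begin{lemma}\label{lem-bethe}
Let $\zeta>0$, let $N$ be large in terms of $\eps,q,\delta,\zeta$, and let $n$ be
large. For every stage $E'$, every orientation of $E'$ and every pure $\mu$,
\[
F(\mu)\le-\sum_vD_v+\sum_{e\in E'}J_e+\zeta n/2.
\]
\end{lemma}

\begin{proof}
For $e=uv$ with head $u$, put $f_e(a,b)=\ln\big(\psi_e(a,b)/\psi_e(a,p_v)\big)$.
The claim is equivalent to
\begin{equation}\label{eq-bethe}
H(\mu)+\sum_{e\in E'}\E_\mu f_e(x_u,x_v)\le\sum_vH(p_v)+\zeta n/2.
\end{equation}
Divide the probability vectors on each subset of $[q]$ into finitely many cells of
$\ell^1$-diameter at most $\kappa$. Choose a representative of each cell, and let
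$\hat p_v$ be the representative for $p_v$. The \emph{tag} of $v$ records
$\hat p_v$. It also records, for each block, whether $v$ is the head of an edge of
$E'$ in that block, the tail of one, or neither. The number $N_0$ of tags depends
only on $q,T,\kappa$.

Let $x^1,\dots,x^R$ be independent samples from $\mu$, and let $z_v$ consist of the
tag of $v$ and $(x_v^1,\dots,x_v^R)$. We take $N\ge N_0q^R$. Note that
$H(z)=RH(\mu)$.

We define $g_e$ on an arbitrary pair of labels. Suppose that, for the block of $e$,
the first tag says head and the second says tail. Then
\[
g_e(z_u,z_v)=\sum_{i=1}^R\ln\frac{\psi_e(x_u^i,x_v^i)}{\psi_e(x_u^i,\hat p_v)}.
\]
We use the symmetric definition if the roles are reversed, and put $g_e=0$
otherwise. On the actual edges,
\[
\E\sum_eg_e(z_u,z_v)\ge R\sum_{e\in E'}\E_\mu f_e-2Rm\kappa/\delta.
\]

By purity, the number of vertices with a given class and label has variance at most
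$Rn^{2-1/10}$. So $\E\sum_v\|\pi_v-\E\pi_v\|_1=o(n)$. Since $g_e$ and the degrees
are bounded, replacing each $\pi_v$ by $\E\pi_v$ changes
$\E\sum_e\ln\langle\exp g_e\rangle_e$ by $o(n)$. After this replacement,
$\langle\exp g_e\rangle_e$ is an average over pairs of vertices $u',v'$. Each term
is $1$ or, up to reversing the roles,
\[
\Big(\sum_ap_{u'}(a)\frac{\psi_e(a,p_{v'})}{\psi_e(a,\hat p_{v'})}\Big)^R
\le e^{2R\kappa/\delta}.
\]

Finally, let $\bar p_v$ be the mean of $p_{v'}$ over the vertices $v'$ with the same
class and tag as $v$. Subadditivity and concavity of entropy give
$\E\sum_vH(\pi_v)\le n\ln N_0+R\sum_vH(\bar p_v)$. Substitute these bounds in
\eqref{eq-reg} and divide by $R$. The left side of \eqref{eq-bethe} is then at most
\[
\sum_vH(\bar p_v)+4m\kappa/\delta+n(1+\ln N_0)/R+o(n).
\]
As $\|\bar p_v-p_v\|_1\le\kappa$, we obtain \eqref{eq-bethe} by taking $\kappa$ small
and then $R$ large.
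\end{proof}

\subsection{Bias costs free energy}

Put $c_0=\eps\sigma^2/20$. It is essential that the next bound is linear in
$X(\mu)$ and that $c_0$ does not depend on $\zeta$.

\begin{prop}\label{prop-stable}
Let $\zeta>0$, let $N$ be large in terms of $\eps,q,\delta,\zeta$, and let $n$ be
large. For every stage and every pure measure $\mu$ on balanced assignments,
\[
F(\mu)\le-c_0X(\mu)+\zeta n.
\]
\end{prop}

\begin{proof}
Write $X=X(\mu)$.

\emph{Case 1: $X>\sigma n$.} Let $z=(x,x')$ consist of two independent samples from
$\mu$. Both are balanced. So there are laws $\nu_v$, depending on $z$ and with both
marginals $w_v$, such that $\sum_v\|\pi_v-\nu_v\|_1=o(n)$. Put
$I=\sum_vD(\nu_v\|w_v\otimes w_v)$. Then
\[
\sum_vH(\pi_v)=2\sum_vH(w_v)-I+o(n),\qquad
\sum_v\ln w_v(x_v)=-\sum_vH(w_v)+o(n).
\]
Apply \eqref{eq-reg} with $g_e=\ln\big(\psi_e(x_u,x_v)\psi_e(x'_u,x'_v)\big)$ on the
complete blocks of the stage, and $g_e=0$ elsewhere. Use Lemma~\ref{lem-two}, and use
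$\ln\psi_e\le1$ on the incomplete block. This gives
\[
2F(\mu)\le-\frac\eps5\,\E I+\frac{\eps\sigma^2n}{20}+\frac nN+o(n).
\]
Balance also gives
\[
\E\sum_{v,a}\big(\nu_v(a,a)-w_v(a)^2\big)
=\sum_v\big(\|p_v\|^2-\|w_v\|^2\big)+o(n)=X+o(n).
\]
By Pinsker's inequality and Cauchy--Schwarz, $\E I\ge2X^2/n-o(n)$. For large $N$ and
$n$ we conclude that $F(\mu)\le-\eps\sigma^2n/10\le-c_0X$.

\emph{Case 2: $X\le\sigma n$.} For $1\le i\le q^4$, put $\tau_i=2^{-i}/(Kq)$ and
$S_i=\{v:\|\xi_v\|>\tau_i\}$. Summing a geometric series at each vertex gives
$\sum_i\tau_i\sum_{v\in S_i}\|\xi_v\|\le2X$. Hence for one pair
$(\tau,S)=(\tau_i,S_i)$,
\[
X':=\tau\sum_{v\in S}\|\xi_v\|\le2X/q^4.
\]
Also $|S|\le X/\tau^2\le q^{-7q^2}n$. Orient the edges of the stage inside $S$ by
Lemma~\ref{lem-small}, and the others arbitrarily. By \eqref{eq-J}, the edges with
exactly one end in $S$ contribute at most $2q^3X'$ to $\sum_eJ_e$.

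Regard $\xi$ as a vector indexed by literals. Let $f$ agree with $\xi$ outside $S$ and
vanish on $S$. Balance gives $\|\Pi\xi\|_1=o(n)$, and $\|(\Pi f)_v\|\le\tau$ for all
$v$. So
\[
\|\Pi f\|^2=(\Pi f)^T\Pi\xi-(\Pi f)^T(\xi-f)\le X'+o(n).
\]
By \eqref{eq-J}, Lemma~\ref{lem-spectral} and $\|M\|\le2\Lambda$, the edges with no end
in $S$ contribute at most
\[
-\tfrac12f^TMf\le O(q^{0.99}\ln q)\|f\|^2+\Lambda X'+o(n).
\]
For $v\notin S$ we have $p_v\le2w_v$. Then \eqref{eq-phi} and $\varphi(2)>1/3$ give
$D_v\ge q\|\xi_v\|^2/(3K)$. Altogether,
\[
-\sum_vD_v+\sum_eJ_e\le-\frac15\sum_{v\in S}\|\xi_v\|^2
-\Big(\frac q{3K}-O(q^{0.99}\ln q)\Big)\|f\|^2+O(X/q)+o(n).
\]
The right side is at most $-X/10+o(n)$, and Lemma~\ref{lem-bethe} completes the proof.
\end{proof}

\subsection{Adding the edges}

\begin{thm}\label{thm-approx}
For every $\eta>0$, the following event is negligible. The random edges form a sparse
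simple graph, and this graph has a formula without overloaded vertices and lists of size
at least $(1-\eps/16)q$, such that every assignment from the lists violates more than
$\eta n$ edges.
\end{thm}

\begin{proof}
Choose $\delta<1/q$ with $\delta^\eta\,2^{q^3}<e^{-1}$. We specify
$\zeta=\zeta(c_0,\delta,T)$ at the end of the proof, and take $N$ from
Proposition~\ref{prop-stable}.

Suppose that, for some $C\ge1$ and infinitely many $n$, the event has probability greater
than $e^{-Cn}$. Apply Lemma~\ref{lem-w}, and apply Lemma~\ref{lem-regular} with $2C$.
There are only exponentially many choices for the vectors $w_v$, the forbidden pairs at
each index $t$, the division of the indices into blocks, and the partition $y$. So we can
fix all of these in such a way that the following event $\mathcal E$ has probability at
least $e^{-C'n}$, for a constant $C'$:
\begin{itemize}
\item the edges form a sparse simple graph;
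\item the fixed data define a weighted formula, a division into blocks and an $N$-regular
partition;
\item every assignment of this weighted formula violates more than $\eta n$ edges.
\end{itemize}
The event $\mathcal E$ is invariant under permutations of the edges within a block.

Renumber the edges that carry clauses so that they come block by block. Every initial
segment is then a stage. On $\mathcal E$, define
\[
Z_t=\sum_{x\text{ balanced}}\;\prod_vw_v(x_v)\prod_{s\le t}\psi_{e_s}(x_{u_s},x_{v_s}),
\qquad d_t=2\zeta-\frac1n\E[\ln Z_t\mid\mathcal E].
\]
By Chebyshev's inequality $Z_0=1-o(1)$, so $d_0=2\zeta+o(1)$. After the last edge we have
$Z_t\le\delta^{\eta n}2^m<e^{-n}$, so $d_t>1$. We show that $d_t$ cannot grow this much.

\emph{Decomposition into pure measures.} Let $\mu_t$ be the probability measure
proportional to the summands of $Z_t$. Put $k=\lceil\sqrt n\,\rceil$. For any vertices
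$v,i_1,\dots,i_k$, the chain rule for mutual information under $\mu_t$ gives
\[
\sum_{j\le k}I(x_v;x_{i_j}\mid x_{i_1},\dots,x_{i_{j-1}})\le\ln q.
\]
Averaging over these vertices, we find a set $U$ of at most $k$ vertices for which the mean
of $I(x_u;x_v\mid x_U)$ over all pairs $(u,v)$ is at most $(\ln q)/k$. We choose $U$ as a
function of $e_1,\dots,e_t$.

Sample $x_U$ from $\mu_t$, and let $\mu'$ be $\mu_t$ conditioned on the outcome. Write
$\E'$ for the average over this choice, and $p'_v$, $\xi'_v$ for the quantities belonging to
$\mu'$. Put
\[
b_t(v)=\E'\|\xi'_v\|^2,\qquad r_t(u,v)=\E'\|\mu'_{uv}-p'_u\otimes p'_v\|_1.
\]
By Pinsker's inequality the mean of $r_t$ over all pairs is at most $n^{-1/5}$. In
particular $\mu'$ is pure with probability at least $1-n^{-1/10}$. Moreover
$F(\mu')=\ln Z_t+\ln\mu_t(x_U)$, so $\E'F(\mu')\ge\ln Z_t-k\ln q$. Use
Proposition~\ref{prop-stable} when $\mu'$ is pure, and the bounds $F\le m$ and $X\le2n$ when
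it is not. For large $n$ we get
\begin{equation}\label{eq-bias}
c_0\sum_vb_t(v)\le2\zeta n-\ln Z_t.
\end{equation}
In particular $d_t\ge0$.

\emph{One edge.} Let $e_{t+1}=(u,v)$. By Jensen's inequality, \eqref{eq-psi} and
$\delta\le\psi\le2$,
\begin{equation}\label{eq-step}
-\ln\frac{Z_{t+1}}{Z_t}\le-\E'\ln\E_{\mu'}\psi_{e_{t+1}}
\le\frac1\delta\,\E'\big|\E_{\mu'}\psi_{e_{t+1}}-1\big|
\le\frac{b_t(u)+b_t(v)+2r_t(u,v)}\delta.
\end{equation}
Suppose that $j$ edges of the current block remain, counting $e_{t+1}$. Given $\mathcal E$
and $e_1,\dots,e_t$, these edges are exchangeable and form a matching. So the conditional
mean of $b_t(u)+b_t(v)$ is at most $\sum_vb_t(v)/j$.

At most a fraction $n^{-1/10}$ of all pairs have $r_t>n^{-1/10}$, and this set of pairs is
determined by $e_1,\dots,e_t$. We take it to be empty if these edges are incompatible with
$\mathcal E$. Fix $\kappa>0$. Without conditioning, the probability that $e_{t+1}$ falls in
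this set for at least $\kappa n$ values of $t$ is at most $2^mn^{-\kappa n/10}$. This is
$o(e^{-C'n})$. Hence $\sum_t\E[r_t(e_{t+1})\mid\mathcal E]=o(n)$.

Combining these facts with \eqref{eq-bias} and \eqref{eq-step} gives
\[
d_{t+1}\le\Big(1+\frac1{c_0\delta j}\Big)d_t+\epsilon_t,
\qquad\text{where }\epsilon_t\ge0\text{ and }\sum_t\epsilon_t=o(1).
\]
Since $\psi\ge\delta$, we also have $d_{t+1}\le d_t+\ln(1/\delta)/n$.

\emph{One block.} Fix $\kappa>0$. Use the first bound while $j>\kappa n$ and the second
afterwards. A block has at most $n$ edges. So the values of $d_t$ before and after it
satisfy
\[
d_{\mathrm{after}}\le e^{1/(c_0\delta\kappa)}\big(d_{\mathrm{before}}+o(1)\big)
+\kappa\ln(1/\delta).
\]
Thus for every $s>0$ there is $s'\in(0,s)$, depending only on $s,c_0,\delta$, such that
$d_{\mathrm{before}}\le s'$ implies $d_{\mathrm{after}}\le s$ for large $n$. Start with
$s=1$, apply this $T$ times, and let $3\zeta$ be the resulting number. Then $d_t\le1$ after
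the last block, a contradiction.
\end{proof}

\section{Local rewriting in formulae}\label{sec-rewrite}

We now pass from few violated edges to none. The idea is that a vertex with two available
values can satisfy one extra edge, wherever the other end of that edge lies.

\subsection{The rewriting rule}

Fix a formula on a sparse graph with edges $e_t=(u_t,v_t)$. A \emph{state} consists of a set
$U$ of \emph{active} vertices, a set $B_v$ of \emph{blocked} values for each $v\in U$, and a
set of \emph{suspended} edges. Initially $U=V$, and nothing is blocked or suspended.

A rewrite starts from a set of \emph{seeds}. In the first rewrite, the seeds are the
overloaded vertices. Each later rewrite takes place \emph{at an edge} $e_t$ with both ends
active. It suspends $e_t$, and its only seed is $u_t$. The rewrite then proceeds as follows.
\begin{enumerate}
\item Deactivate the seeds. Then repeatedly deactivate any vertex that has at least three
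unsuspended edges to inactive vertices. Let $Y$ be the set deactivated in this rewrite. It
does not depend on the order of the steps.
\item \emph{Reserve} two unblocked values for each vertex of $Y$, so that no clause on an
unsuspended edge inside $Y$ consists of two reserved literals.
\item At each vertex that is still active, block the values that form a clause with a
reserved literal on an unsuspended edge.
\end{enumerate}
After each rewrite, an active vertex has at most two unsuspended edges to inactive vertices.
So it has at most four blocked values.

\begin{lemma}\label{lem-rewrite}
Suppose that at most $\gamma n/5$ seeds have been used, including the current ones, and that
$n$ is large.
\begin{enumerate}
\item The reserved values can be chosen from any given lists of size at least $14$.
\item Every assignment of the new active set that avoids its blocked values extends to $Y$,
by reserved values, so that no edge that lies inside the old active set and meets $Y$ is
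violated.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that there are $s$ seeds and $j$ other inactive vertices. They span at least $3j$
edges. While $s+j\le\gamma n$, condition \eqref{eq-sparse} gives $3j\le2(s+j)$, and so
$s+j\le3s\le3\gamma n/5$. Vertices are deactivated one at a time, so this bound always holds.
Hence $Y$ can be ordered so that each vertex has at most four earlier neighbors. Reserve
values in this order. At each vertex, at most four values are blocked and at most eight
conflict with earlier reservations. This proves (1).

For (2), any choice of reserved values satisfies the unsuspended edges in question. The only
suspended edge that can lie inside the old active set is $e_t$. Choose the value of $u_t$
last. At most one of its two reserved values forms a clause with the value of $v_t$.
\end{proof}

\subsection{The satisfiability theorem}

\begin{thm}\label{thm-exact}
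Let $0<\eps<1$ and $q\ge q_0(\eps)$. The following event is negligible. The random edges form
a sparse simple graph that supports an unsatisfiable formula with at most $\gamma n/10$
overloaded vertices.
\end{thm}

\begin{proof}
Fix $C$ and put $c=\eps/100$. We will choose $\beta$ large and then $\eta>0$ small. We may
assume that the event of Theorem~\ref{thm-approx} does not occur. Fix a graph and a formula
as in the statement.

\emph{The value of a state.} Give the vertices independent uniformly random lists $L_v$ of
size $\lfloor(1-3c)q\rfloor$. Given a state and an index $t$, consider the assignments
$x\in\prod_{v\in U}(L_v\setminus B_v)$ that violate none of the edges $e_1,\dots,e_t$ lying
inside $U$. Let $W_t(L)$ be the largest value of
\[
\exp\big(-\beta\cdot\#\{\text{edges inside }U\text{ violated by }x\}\big)
\]
among these assignments, and $0$ if there are none. Let $W_t$ be the mean of $W_t(L)$ over
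the lists. Call the state \emph{poor at $t$} if
\[
W_t<\tau_t:=e^{-\beta\eta n}\big(1+e^{-\beta}/c\big)^{-t}.
\]
Perform the first rewrite. The formula is unsatisfiable, so Lemma~\ref{lem-rewrite} shows
that the resulting state has $W_m=0$ and is poor at $m$.

On the other hand, no state from now on is poor at $0$. Indeed, no active vertex is
overloaded, and $|L_v\setminus B_v|\ge(1-\eps/16)q$. Our assumption, applied to the clauses
inside $U$, gives $W_0(L)\ge e^{-\beta\eta n}$ for all lists.

\emph{Moving backwards.} Suppose that the current state is poor at $t\ge1$. If it is also poor
at $t-1$, we keep it. Otherwise we call $t$ \emph{critical}. In this case $W_t\ne W_{t-1}$, so
both ends of $e_t$ are active, and we rewrite at $e_t$. Condition on the lists of $Y$ and apply
Lemma~\ref{lem-rewrite}. It shows that the old $W_t$ is at least the minimum of the new
$W_{t-1}$ over all valid reservations. Since $\tau_t\le\tau_{t-1}$, some reservation makes the
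new state poor at $t-1$, and we use it.

We stop after $r=\lfloor\gamma n/10\rfloor$ critical indices, so that
Lemma~\ref{lem-rewrite} always applies. No state is poor at $0$, so the process does find $r$
critical indices.

\emph{A critical edge has few possible second ends.} Let $t$ be critical, and consider the
state before the rewrite. Define $W^\circ(L)$ and $W^\circ$ like $W_t(L)$ and $W_t$, but with
$e_t$ deleted. Then
\[
W_{t-1}\le W^\circ,\qquad W_{t-1}\le W_t+e^{-\beta}W^\circ.
\]
Since $W_t<\tau_t$ and $W_{t-1}\ge\tau_{t-1}$, these inequalities imply $W^\circ\ge\tau_m$ and
$W_t<cW^\circ$.

Let $\mathbb Q$ be the law of the lists with density $W^\circ(L)/W^\circ\le1/\tau_m$. Let
$x=x(L)$ be the lexicographically first assignment that attains $W^\circ(L)$. Let $A_t$ be the
set of $v\in U\setminus\{u_t\}$ for which
\[
\mathbb Q\big[(x_{u_t},x_v)\text{ is one of the pairs forbidden on }e_t\big]>1-c.
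\]
If $x(L)$ satisfies $e_t$, then $W_t(L)=W^\circ(L)$. So $W_t<cW^\circ$ implies $v_t\in A_t$.

By Markov's inequality, with $\mathbb Q$-probability at least $1/2$, the pair $(x_{u_t},x_v)$
is forbidden for at least $(1-2c)|A_t|$ vertices $v\in A_t$. The forbidden pairs form a
matching, so all these vertices have one common value in their lists. Under the original law of
the lists this has probability at most $q\exp(-2c^2|A_t|)$, by Hoeffding's inequality.
Therefore
\[
|A_t|\le\frac{\ln(2q/\tau_m)}{2c^2}
\le\frac{\ln(2q)+\beta\eta n+me^{-\beta}/c}{2c^2}.
\]
Given any $\kappa>0$, we can choose $\beta$ and then $\eta$ so that $|A_t|\le\kappa n$ for large
$n$.

\emph{Counting.} The \emph{record} of the process consists of the forbidden pairs at each index,
the set of overloaded vertices, the set $R$ of critical indices, and the reserved values of each
inactive vertex. There are at most $2^{q^2m}\,2^n\,2^m\,q^{2n}\le e^{C_2n}$ records, where $C_2$
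depends only on $q$.

Fix a record. Reveal every $u_t$, and every $v_t$ with $t\notin R$. For an outcome that produces
this record, the revealed data determine all the states. Indeed, a rewrite uses only unsuspended
edges that have an inactive end when it finishes. A critical edge has two active ends until it is
suspended, so no rewrite uses it.

Now reveal the ends $v_t$, $t\in R$, in increasing order of $t$. The set $A_t$ depends only on the
state, on $u_t$, on the forbidden pairs, and on the edges inside $U$ other than $e_t$. Critical
edges of larger index are not inside $U$, and those of smaller index have been revealed. So $A_t$
is determined before $v_t$ is revealed. To produce the record, we need $|A_t|\le\kappa n$ and
$v_t\in A_t$ for every $t\in R$. This has probability at most $\kappa^r$.

The total probability is at most $e^{C_2n}\kappa^r$. Since $C_2$ and $r$ do not depend on
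$\kappa$, this is at most $e^{-(C+1)n}$ when $\kappa$ is small enough. Adding the probability of
the event in Theorem~\ref{thm-approx} completes the proof.
\end{proof}

\section{Satisfiability of random graphs}\label{sec-random}

\subsection{The counting obstruction}

The following argument is that of \cite{Be16,DEKO}.

\begin{prop}\label{prop-count}
Let $q\ge2$ and $1\le\ell\le q$. A graph of average degree $d$ with $\ell d\ge2q^2\ln q$ is not
totally $(q,\ell)$-satisfiable.
\end{prop}

\begin{proof}
On each edge, independently, forbid a uniformly random matching of $\ell$ pairs. The expected
number of satisfying assignments is $q^n(1-\ell/q^2)^{dn/2}<1$.
\end{proof}

\subsection{The threshold}

Let $G$ be uniform among the $d$-regular graphs on $[n]$, or uniform among the graphs on $[n]$
with $dn/2$ edges. Here $d\ge3$ is a fixed integer, and $n\to\infty$ with $dn$ even.

\begin{thm}\label{thm-random}
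For every $0<\eps<1$ there is $q_0$ such that the following holds. If $q\ge q_0$,
$1\le\ell\le q$ and $\ell d\le(2-\eps)q^2\ln q$, then $G$ is totally $(q,\ell)$-satisfiable with
probability tending to one.
\end{thm}

\begin{proof}
Take $m=dn/2$ random edges. All degrees equal $d$ with probability
$(dn)!/(d!^n\,n^{dn})\ge e^{-dn}$, and conditioning on this gives the configuration model. With or
without this conditioning, the graph is simple with probability bounded away from zero, and it is
then distributed as the corresponding $G$ \cite{Bol}. So a negligible event has probability $o(1)$
for $G$.

Next we check sparsity. In both models, before conditioning on simplicity, $j$ given edges lie
inside a given set of $s$ vertices with probability at most $(s/n)^{2j}$. Take
$j=\lfloor(1+\theta)s\rfloor+1$. Then \eqref{eq-sparse} fails with probability at most
\[
\sum_{1\le s\le q^{-7/\theta}n}\binom ns\binom mj\Big(\frac sn\Big)^{2j}
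\le\sum_{1\le s\le q^{-7/\theta}n}\Big(e\,(ed)^{1+\theta}\Big(\frac sn\Big)^\theta\Big)^s.
\]
The base of each term is at most $e^3d^2q^{-7}\le1/2$, and it tends to zero for fixed $s$. So the
sum is $o(1)$.

We apply Theorem~\ref{thm-exact} with $\eps/2$ in place of $\eps$. If each edge carries at most
$\ell$ clauses, an overloaded vertex has degree greater than $d'=(2-\eps/2)q^2\ln q/\ell$. The
regular graph has no such vertex. In the other model, the fraction of such vertices converges in
probability to the chance that a Poisson variable of mean $d$ exceeds $d'$. Since
$d\le(1-\eps/4)d'$ and $d'\ge q$, this chance is at most $e^{-\eps^2q/32}<\gamma/10$.
\end{proof}

\begin{cor}\label{cor-chromatic}
For every $0<\eps<1$ and every fixed $d\ge d_0(\eps)$, with probability tending to one,
\[
\Big|\cDP(G)\cdot\frac{2\ln d}{d}-1\Big|\le\eps,\qquad
\Big|\cSC(G)\cdot\sqrt{\frac{\ln d}{d}}-1\Big|\le\eps.
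\]
\end{cor}

\begin{proof}
As $d\to\infty$, the solution of $2q\ln q=d$ is asymptotic to $d/(2\ln d)$. The solution of
$2q^2\ln q=d$ is asymptotic to $\sqrt{d/\ln d}$. Apply Proposition~\ref{prop-count} and
Theorem~\ref{thm-random} with $\ell=q$ and with $\ell=1$.
\end{proof}

\subsection{Boolean hypergraphs}

For even $k$, replace each vertex of $G$ by $k/2$ vertices, and each edge by the resulting set of
$k$ vertices. Call this hypergraph $G^{(k)}$. It has $d/k$ edges per vertex.

\begin{cor}
Let $0<\eps<1$, and let $k$ be even and large in terms of $\eps$. If $d/k\le(1-\eps)2^k\ln2$, then
with probability tending to one $G^{(k)}$ is totally satisfiable in the sense of \cite{KH21}. If
$d/k\ge2^k\ln2$, it is never totally satisfiable.
\end{cor}

\begin{proof}
A boolean clause on an edge of $G^{(k)}$ forbids exactly one pair of strings in $\{0,1\}^{k/2}$,
and every pair arises in this way. So $G^{(k)}$ is totally satisfiable if and only if $G$ is
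totally $(q,1)$-satisfiable for $q=2^{k/2}$. For this $q$ we have $2q^2\ln q=k2^k\ln2$.
\end{proof}

\section{Conclusion and future directions}\label{sec-conclusion}

For large alphabets, the total satisfiability of a sparse random graph is decided, to first order,
by its density. Proposition~\ref{prop-count} applies to every graph, so random regular graphs
asymptotically minimize both $\cDP$ and $\cSC$ among graphs of a given large average degree.

\subsection{Future directions}

Our proof keeps $d$ and $q$ fixed while $n$ grows, and the size of the regular partition depends
badly on them. It would be interesting to know for which growing degrees
Corollary~\ref{cor-chromatic} remains true. We also do not locate the threshold beyond its leading
term, and the proof gives no efficient algorithm for finding a satisfying assignment.

Theorem~\ref{thm-exact} says that exceptional sparse graphs are superexponentially rare. It does not
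exclude them. In particular, it leaves open whether every graph of maximum degree $d$ and large girth
has $\cDP\le(\frac12+o_d(1))\,d/\ln d$.

\appendix

\section{Summary of constants}\label{sec-summary}

The constants are chosen in the order of the table. Each row depends only on the rows above it, and
$n$ tends to infinity last.

\begin{center}
\begin{tabular}{l l l}
\hline
Constants & Role & Defined in\\
\hline$\eps,\ K,\ c$ & distance from the threshold, weights, lists & \S\S\ref{sec-def}, \ref{sec-weights}, \ref{sec-rewrite}\\
$q,\ \gamma,\ \Lambda$ & alphabet, sparsity, degrees of literals & \S\S\ref{sec-def}, \ref{sec-weights}\\
$\sigma,\ T,\ c_0$ & small bias, number of blocks, cost of bias & \S\S\ref{sec-regular}, \ref{sec-approx}\\
$C$ & target probability $e^{-Cn}$ & \S\ref{sec-def}\\
$\beta,\ \eta$ & price and number of violated edges & \S\ref{sec-rewrite}\\
$\delta$ & weight of a violated clause & \S\S\ref{sec-weights}, \ref{sec-approx}\\
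$\zeta$ & error in the free energy & \S\ref{sec-approx}\\
$N,\ N'$ & regularity, number of classes & \S\ref{sec-regular}\\
\hline
\end{tabular}
\end{center}

\end{document}
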